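# Sharp Limits of Fréchet Regression in Approximate CAT(K) Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\epsilon$-approximate $\mathrm{CAT}(K)$ space is a geodesic space in which triangle comparison holds up to an additive error $\epsilon$. Such spaces have been proposed as a robust setting for Fréchet regression. This work shows that they need not be small perturbations of $\mathrm{CAT}(K)$ spaces, and determines which guarantees survive.

For every $\epsilon>0$, the worst-case additive error of mapping an $\epsilon$-approximate $\mathrm{CAT}(K)$ space of diameter $D$ into a Hadamard space is exactly $(\sqrt2-1)D$. This is also the value for arbitrary metric spaces. Exact values are obtained for targets of every curvature.

For $K\le0$, a slightly modified Fréchet mean can be estimated with error $O(D/\sqrt n+\epsilon)$, independently of dimension. No functional within $D/4$ of the Fréchet mean can do better, even if it takes values in a larger space. The optimal regression rate follows.

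## 1 Introduction

Fréchet regression (Petersen and Müller, 2019) relates a predictor $X$ to a response $Y$ in a metric space $(\mathcal M,d)$ through
$$\mu(x)\in\operatorname*{arg\,min}_{z\in\mathcal M}\ \mathbb E[d^2(Y,z)\mid X=x].$$
Its theory is most complete in Hadamard spaces, that is, complete $\mathrm{CAT}(0)$ spaces. There the mean is unique and can be estimated at the rate $n^{-1/2}$ with dimension-free constants (Sturm, 2003; Brunel and Serres, 2025; Schötz, 2026).

Kimura and Bondell (2025) analyze Fréchet regression in $\mathrm{CAT}(K)$ spaces and suggest two ways of reaching further. The first is to allow a slack $\epsilon$ in the comparison inequality. Under this condition they state that the mean is unique up to $O(\sqrt\epsilon)$, and they state a concentration bound based on covering numbers. The second is to map the responses into a negatively curved space and regress there.

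Closely related relaxations appear in coarse geometry as bolic spaces (Kasparov and Skandalis, 2003) and rough $\mathrm{CAT}(0)$ spaces (Buckley and Falk, 2012).

Together, the two suggestions raise a question. Can an approximate $\mathrm{CAT}(K)$ space be mapped into an exact one with an error that vanishes with $\epsilon$? If not, does it at least carry some notion of mean that can be estimated as well as in the exact case? This study answers both questions negatively, with matching upper and lower bounds.

- **Geometry** (Theorem 3.7). The distance guarantees achievable for all $\epsilon$-approximate $\mathrm{CAT}(K)$ spaces are exactly those achievable for all metric spaces. One explicit inequality describes them.
- **Statistics** (Theorems 3.9 and 3.10). The best dimension-free resolution of any surrogate for the Fréchet mean has order $\epsilon$.

The closest earlier result is due to Eskenazis, Mendel and Naor (2019), who proved that some metric spaces embed coarsely in no Hadamard space. By their Theorem 5, if neighboring points of a high-dimensional $\ell_\infty$ torus are sent to within distance $a$, then some distant pair is sent to within $(4+o(1))a$.

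A logarithmic change of metric and the injective hull (Lang, 2013) turn such tori into approximate $\mathrm{CAT}(K)$ spaces. That route would give the lower bound $D/5$ for Hadamard targets. The present work keeps their idea of telescoping a bounded variance, but applies it to circumradii on different graphs. It obtains the optimal factor $\sqrt2$ in place of $4$, together with its analogue in every curvature.

A different, equivariant separation between coarse and exact curvature was recently announced for hyperbolic groups (OpenAI, 2026).

The examples here are cones. Gromov (2003) and Kondo (2012) used cones over graphs of large girth to construct exact $\mathrm{CAT}(0)$ spaces. Below, such graphs are replaced by the high-dimensional pseudomanifolds of Januszkiewicz and Świątkowski (2006), which have large cliques but no other short induced cycles. This choice is what makes the statistical lower bound linear in $\epsilon$.

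## 2 Notation

Conventions for $\mathrm{CAT}(K)$ spaces follow Bridson and Haefliger (1999), cited as [BH]. The model plane is $\mathbb M^2_K$. Its diameter is $D_K=\pi/\sqrt K$ for $K>0$ and $D_K=\infty$ otherwise. The letter $K$ refers to the response space, and $\kappa$ to the target of a map.

**Definition 2.1** (Approximate $\mathrm{CAT}(K)$ space; Kimura and Bondell, 2025, Appendix C). A geodesic space is *$\epsilon$-approximate $\mathrm{CAT}(K)$* if
$$d(x,y)\le d_{\mathbb M_K^2}(\bar x,\bar y)+\epsilon$$
whenever $x,y$ lie on two sides of a geodesic triangle of perimeter less than $2D_K$, and $\bar x,\bar y$ are their comparison points.

The condition becomes weaker as $K$ or $\epsilon$ increases. Hence examples are needed only for $K\le0$.

**Definition 2.2** (Comparison functions). Define the following functions.

| | $\kappa<0$ | $\kappa=0$ | $\kappa>0$ |
|---|---|---|---|
| $\mathrm{sn}_\kappa(t)$ | $\sinh(\sqrt{-\kappa}\,t)/\sqrt{-\kappa}$ | $t$ | $\sin(\sqrt\kappa\,t)/\sqrt\kappa$ |
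| $\psi_\kappa(t)$ | $\log\cosh(\sqrt{-\kappa}\,t)$ | $t^2$ | $-\log\cos(\sqrt\kappa\,t)$ |

The function $\psi_\kappa$ is an increasing convex bijection from $[0,D_\kappa/2)$ to $[0,\infty)$. For $0\le a<D_\kappa/2$, put
$$\Lambda_\kappa(a)=2\psi_\kappa^{-1}\big(\psi_\kappa(a)/2\big).$$
This is the diagonal of the regular quadrilateral of side $a$ in $\mathbb M^2_\kappa$. Equivalently, $\mathrm{sn}_\kappa(\Lambda_\kappa(a)/2)=\sqrt2\,\mathrm{sn}_\kappa(a/2)$. In particular, $\Lambda_0(a)=\sqrt2\,a$.

**Definition 2.3** (Cone). Let $\Sigma$ be a metric space and $0<R<D_K/2$. The *$K$-cone of radius $R$* over $\Sigma$ is $[0,R]\times\Sigma$ with $\{0\}\times\Sigma$ collapsed to an apex. The distance from $(t,u)$ to $(t',u')$ is the third side of the triangle in $\mathbb M^2_K$ with sides $t,t'$ and included angle $\min\{\pi,d_\Sigma(u,u')\}$.

By Berestovskii's theorem, this cone is $\mathrm{CAT}(K)$ when $\Sigma$ is $\mathrm{CAT}(1)$ [BH, II.3.14].

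**Definition 2.4** (Additive distortion). Let
$$\mathrm{dis}_\kappa(\mathcal M)=\inf_f\ \sup_{x,y\in\mathcal M}\big|d(f(x),f(y))-d(x,y)\big|,$$
where $f$ ranges over all maps from $\mathcal M$ into all $\mathrm{CAT}(\kappa)$ spaces. Continuity is not required.

**Definition 2.5** (Surrogate mean). Let $\mathcal M$ be compact. A *Fréchet mean* of a probability measure $\nu$ is a minimizer of $F_\nu(z)=\int d^2(y,z)\,d\nu(y)$. A *surrogate mean with bias at most $\omega$* is a map $T$ from probability measures on $\mathcal M$ to a metric space $\mathcal N\supseteq\mathcal M$, such that each $T(\nu)$ is within $\omega$ of some Fréchet mean of $\nu$.

Because $\mathcal N$ is arbitrary, a lower bound for surrogate means cannot be avoided by filling in small holes of $\mathcal M$.

## 3 Theory

Complete proofs are collected in Appendix A.

### 3.1 Cones over Graphs without Short Induced Cycles

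The construction starts from the existence of compact $(g+1)$-large pseudomanifolds in every dimension. These are flag complexes, so the result can be stated for graphs. A $k$-clique means a clique with $k$ vertices.

**Theorem 3.1** (Januszkiewicz and Świątkowski, 2006, Section 19). *For all integers $k\ge2$ and $g\ge5$, there is a finite connected graph such that*

i) *its largest cliques have $k$ vertices;*

ii) *every $(k-1)$-clique lies in exactly two $k$-cliques;*

iii) *it has no induced cycle of length $4,5,\dots,g$.*

For positive integers $m,s$, let $G_{m,s}$ be such a graph with $k=2s$ and $g=10(m+1)s$. It carries a chain of blocks that moves steadily away from its start, although consecutive blocks are exchangeable.

**Lemma 3.2.** *There are random $s$-tuples $B_0,\dots,B_{2m+1}$ of vertices of $G_{m,s}$ such that*

i) *each concatenation $(B_t,B_{t+1})$ is a uniformly distributed ordered $2s$-clique;*

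ii) *every vertex of $B_0$ is at graph distance at least $m$ from every vertex of $B_{2m+1}$.*

Fix $K\le0$ and $D>0$. Give each edge of $G_{m,s}$ length $\pi/m$, and let $\mathcal M_{m,s}$ be the $K$-cone of radius $D/2$ over this metric graph. Identify each vertex $v$ with the point $(D/2,v)$, and write
$$\eta_m=\frac\pi m\,\mathrm{sn}_K(D/2).$$

**Proposition 3.3.** *The space $\mathcal M_{m,s}$ is compact, has diameter $D$, and is $12\eta_m$-approximate $\mathrm{CAT}(K)$. Adjacent vertices are at distance at most $\eta_m$. Vertices at graph distance at least $m$ are at distance $D$.*

*Sketch of Proof.* i) A triangle in the cone lies over a triangle in the graph. ii) Short triangles in the graph lie in chordal subgraphs, and so are close to tripods. iii) The cone over a tripod is $\mathrm{CAT}(K)$.

**Implications:** The slack depends on $m$ but not on $s$. The cliques can therefore be made arbitrarily large at no cost in curvature.

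### 3.2 Exact Distance to CAT(κ) Spaces

Let $S$ be a finite nonempty subset of a complete $\mathrm{CAT}(\kappa)$ space, with diameter at most $a<D_\kappa/2$. The function $R_S(z)=\max_{y\in S}d(y,z)$ has a unique minimizer $c(S)$ [BH, II.2.7]. Its minimum is denoted by $r(S)$. The next lemma is classical, and its second part is Jung's inequality (Lang and Schroeder, 1997).

**Lemma 3.4.** *If $R_S(z)<D_\kappa/2$, then $d(z,c(S))<D_\kappa/2$ and*
$$\psi_\kappa\big(d(z,c(S))\big)\le\psi_\kappa(R_S(z))-\psi_\kappa(r(S)).$$
*Moreover, $r(S)\le\Lambda_\kappa(a)/2$.*

Applied along the chain of Lemma 3.2, it gives the main obstruction.

**Proposition 3.5.** *Let $s=2^\ell$. Suppose that $f$ maps the vertices of $G_{m,s}$ into a $\mathrm{CAT}(\kappa)$ space and sends adjacent vertices to within distance $a<D_\kappa/2$. Then some vertices $x,y$ at graph distance at least $m$ satisfy*
$$d(f(x),f(y))\le\Lambda_\kappa(a)+(4m+2)\,\psi_\kappa^{-1}\!\left(\frac{\psi_\kappa(a)}{2\ell+2}\right).$$

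*Sketch of Proof.* i) At some size, doubling a random clique barely increases the circumradius of its image. ii) At that size, consecutive blocks have nearly the same circumcenter. iii) Both ends of the chain therefore lie within $\Lambda_\kappa(a)/2$ of nearly the same point.

Conversely, distances between $a$ and $\Lambda_\kappa(a)$ can be prescribed freely. This follows from the flag criterion of Gromov (1987), and is closely related to its extension by Moussong (1988).

**Proposition 3.6.** *Let $0\le a<D_\kappa/2$. Let $\delta$ be any symmetric function on pairs of distinct elements of a set $S$, with values in $[a,\Lambda_\kappa(a)]$. Then some map $f$ from $S$ into a $\mathrm{CAT}(\kappa)$ space satisfies $d(f(x),f(y))=\delta(x,y)$ for all $x\ne y$.*

The two propositions combine into a characterization.

**Theorem 3.7** (Achievable distance guarantees). *Let $K,\kappa\in\mathbb R$ and $\epsilon,D>0$. Let $\rho_-\le\rho_+$ be nondecreasing functions from $(0,D]$ to $[0,\infty)$, with $a:=\inf\rho_+<D_\kappa/2$. Call a map $f$ into a $\mathrm{CAT}(\kappa)$ space admissible if*
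$$\rho_-(d(x,y))\le d(f(x),f(y))\le\rho_+(d(x,y))\qquad\text{for all }x\neq y.$$
*The following are equivalent.*

i) *Every compact $\epsilon$-approximate $\mathrm{CAT}(K)$ space of diameter at most $D$ has an admissible map.*

ii) *Every metric space of diameter at most $D$ has an admissible map.*

iii) $\rho_-(D)\le\Lambda_\kappa(a)$.

**Corollary 3.8** (Exact additive distortion). *Let $D<\frac32D_\kappa$, and let $\omega_\kappa(D)$ be the solution of $\omega+\Lambda_\kappa(\omega)=D$. Every metric space of diameter at most $D$ has $\mathrm{dis}_\kappa\le\omega_\kappa(D)$. For every $K$ and every $\epsilon>0$,*
$$\sup_{\mathcal M}\mathrm{dis}_\kappa(\mathcal M)=\omega_\kappa(D),$$
*where $\mathcal M$ ranges over compact $\epsilon$-approximate $\mathrm{CAT}(K)$ spaces of diameter at most $D$. In particular, $\omega_0(D)=(\sqrt2-1)D$.*

**Implications:** For $K=\kappa=0$, the worst-case distortion is $0$ at $\epsilon=0$ and $(\sqrt2-1)D$ at every $\epsilon>0$. Thus the $\mathrm{CAT}(0)$ inequality is not stable in the Gromov–Hausdorff sense. Dimension-free results for approximate spaces cannot in general be obtained by passing to a nearby exact space.

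### 3.3 Optimal Resolution of Means and Regression Functions

The same spaces limit statistical accuracy, however the mean is redefined.

**Theorem 3.9** (Lower bound for every surrogate mean). *Let $K\le0$, $0<\epsilon\le D$ and $\lambda=\mathrm{sn}_K(D/2)/(D/2)$. For every $n$, there is a compact $\epsilon$-approximate $\mathrm{CAT}(K)$ space of diameter $D$ with the following property. For every surrogate mean $T$ with bias at most $\omega$, and every possibly randomized estimator $\hat T_n$ based on $n$ independent observations,*
$$\sup_\nu\mathbb E_\nu\, d\big(\hat T_n,T(\nu)\big)\ge\max\left\{\frac{D-2\omega}{36\sqrt n},\ \frac{D-2\omega-\epsilon/6}{D}\cdot\frac{\epsilon}{328\lambda}\right\}.$$
*Only finitely supported measures are needed, both in the supremum and in the bias condition.*

*Sketch of Proof.* i) A small sample cannot distinguish a large clique from a random half of it. ii) An estimable $T$ therefore moves little from one block to the next. iii) It must nevertheless travel about $D-2\omega$ in $O(\lambda D/\epsilon)$ steps.

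This order is attained by a surrogate whose bias vanishes with $\epsilon$.

**Theorem 3.10** (Matching upper bound). *Let $\mathcal M$ be a compact $\epsilon$-approximate $\mathrm{CAT}(K)$ space of diameter at most $D$, with $K\le0$ and $0<\epsilon\le D$. There are an $\mathcal M$-valued functional $T$, not depending on $n$, and estimators $\hat T_n$ such that*
$$d(T(\nu),\mu)\le58\,D^{2/3}\epsilon^{1/3},\qquad \big\{\mathbb E_\nu\, d^2(\hat T_n,T(\nu))\big\}^{1/2}\le54\max\{D/\sqrt n,\ \epsilon\}$$
*for every $n$, every probability measure $\nu$, and every Fréchet mean $\mu$ of $\nu$.*

*Sketch of Proof.* i) Run an inductive mean in the manner of Sturm (2003) on short blocks, before the slack accumulates. ii) Merge the results by repeated midpoints, a device related to the barycenters of Es-Sahib and Heinich (1999). iii) Each merge divides the spread by $\sqrt2$ and adds $O(\epsilon)$.

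For regression, let $X$ be uniform on $[0,1]^p$, and fix $x\in[0,1]^p$, $\beta\in(0,1]$ and $L>0$. Write $\nu_{x'}$ for the law of $Y$ given $X=x'$. Let $\mathcal P$ be the class of models satisfying
$$\chi^2(\nu_{x'}\,\|\,\nu_x)\le L^2\|x'-x\|^{2\beta}\qquad\text{for all }x'.$$

**Corollary 3.11** (Optimal regression rate). *For $K\le0$ and $0<\epsilon\le10^{-8}D$,*
$$\sup_{\mathcal M}\ \inf_T\ \inf_{\hat\mu_n}\ \sup_{\mathcal P}\ \mathbb E\,d\big(\hat\mu_n,T(\nu_x)\big)\ \asymp\ D\,n^{-\beta/(2\beta+p)}+\epsilon .$$
*Here $\mathcal M$ ranges over compact $\epsilon$-approximate $\mathrm{CAT}(K)$ spaces of diameter at most $D$, and $T$ over surrogate means with bias at most $D/4$. The constants depend only on $p,\beta,L$ and $KD^2$.*

The last statement concerns procedures that map the responses into a Hadamard space, average there, and map back.

**Corollary 3.12** (Bias of mapping procedures). *Let $K\in\mathbb R$ and $\epsilon,D,\gamma,A>0$. Some compact $\epsilon$-approximate $\mathrm{CAT}(K)$ space $\mathcal M$ of diameter $D$ has the following property. Let $\mathcal H$ be any Hadamard space, and let $f\colon\mathcal M\to\mathcal H$ and $\varphi\colon\mathcal H\to\mathcal N\supseteq\mathcal M$ satisfy*
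$$\mathrm{Lip}(\varphi)\cdot\mathrm{diam}f(\mathcal M)\le A.$$
*Then, for some finitely supported $\nu$, the image under $\varphi$ of the Fréchet mean of $f_*\nu$ is farther than $D/2-\gamma$ from every Fréchet mean of $\nu$.*

**Implications:** The $O(\sqrt\epsilon)$ ambiguity of the Fréchet mean can be replaced by an estimation error of order $\epsilon$ after a small change of target, and this order cannot be improved. Any bound that tends to zero with $n$ must depend on more than $K$, $D$ and $\epsilon$. In the worst case, a mapping procedure has essentially the same bias as always reporting the apex of the cone, namely $D/2$.

## 4 Illustrative Example

For $s=1$, the graph $G_{m,1}$ is a long cycle and $\mathcal M_{m,1}$ is exactly $\mathrm{CAT}(K)$. As $s$ grows, no triangle violates comparison by more than $12\eta_m$, yet the space moves far from every $\mathrm{CAT}(\kappa)$ space. Table 1 evaluates Corollary 3.8 for $D=1$.

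| Target curvature $\kappa$ | $1$ | $0$ | $-1$ | $-100$ | $\to-\infty$ |
|---|---|---|---|---|---|
| $\omega_\kappa(1)$ | $0.412$ | $0.414$ | $0.416$ | $0.466$ | $\to 0.5$ |

*Table 1: Worst-case additive distortion. The values hold for every $K$ and every $\epsilon>0$.*

## 5 Conclusion

This study determines how far the theory of Fréchet regression in approximate $\mathrm{CAT}(K)$ spaces can be taken without dimension assumptions. The approximate condition gives no worst-case advantage for mapping into exact spaces. It does support direct estimation, at the classical rate plus an unavoidable term of order $\epsilon$. One family of cones is extremal for both questions.

**Limitations:** The extremal spaces have very large covering numbers, so the results do not rule out useful mappings for a fixed low-dimensional response space. The statistical upper bounds require $K\le0$, and they match the lower bound up to a factor depending on $KD^2$. The bias exponent $1/3$ in Theorem 3.10 is not claimed to be optimal.

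## Appendix A: Proofs

### A.1 Proofs for Section 3.1

A graph is *chordal* if it has no induced cycle of length at least four. Every induced subgraph of $G=G_{m,s}$ with at most $g$ vertices is chordal.

**Proof for Lemma 3.2.** Given an ordered $k$-clique $(v_1,\dots,v_k)$, let $v_{k+1}$ be the unique vertex other than $v_1$ that completes $\{v_2,\dots,v_k\}$ to a $k$-clique. The shift
$$(v_1,\dots,v_k)\mapsto(v_2,\dots,v_{k+1})$$
is injective, since $v_1$ is recovered by the same rule. It therefore permutes the ordered $k$-cliques.

Start from a uniform ordered $k$-clique and iterate, obtaining $v_1,\dots,v_{(2m+2)s}$. Put $B_t=(v_{ts+1},\dots,v_{ts+s})$. Every window of length $k=2s$ is uniform, which proves i).

For ii), fix a realization and vertices $x\in B_0$, $y\in B_{2m+1}$. Let $G'$ be the subgraph induced by all the $v_i$ and a shortest path from $x$ to $y$. It has at most $2(2m+2)s\le g$ vertices, so it is chordal. Put $C_i=\{v_{i+1},\dots,v_{i+k-1}\}$.

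*The set $C_i$ separates $v_i$ from $v_{i+k}$ in $G'$.* Otherwise, take a shortest path between these distinct vertices in $G'\setminus C_i$. This path is induced, and each $z\in C_i$ is adjacent to both of its ends. If $z$ were not adjacent to some vertex of the path, then $z$ and the subpath between two successive neighbors of $z$ would form an induced cycle of length at least four. So every $z\in C_i$ is adjacent to the whole path. Then $C_i$ and the first two vertices of the path form a $(k+1)$-clique, a contradiction.

*The $v_i$ are distinct.* Otherwise, choose $i<j$ with $v_i=v_j$ and $j-i$ minimal. By construction, $j-i>k$. By minimality, the walk $v_{i+k},\dots,v_j=v_i$ avoids $C_i$. This contradicts the separation just proved.

Consecutive $v_j$ are adjacent, so $C_i$ separates $\{v_j:j\le i\}$ from $\{v_j:j\ge i+k\}$ in $G'$. The shortest path from $x$ to $y$ must therefore meet each of the $m$ disjoint sets $C_s,C_{s+k},\dots,C_{s+(m-1)k}$. None of them contains $x$, so the path has length at least $m$. ∎

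**Proof for Proposition 3.3.** Let $\Sigma$ be the metric graph. The cone distance is nondecreasing in the included angle. It is also $\mathrm{sn}_K(D/2)$-Lipschitz in that angle, because an arc of angle $\theta$ and radius $t$ in $\mathbb M_K^2$ has length $\theta\,\mathrm{sn}_K(t)$. The statements about distances and diameter follow, and compactness is clear.

By [BH, I.5.10], the cone is geodesic and its geodesics have the following form. If $t,t'>0$ and $d_\Sigma(u,u')<\pi$, every geodesic from $(t,u)$ to $(t',u')$ lies over a geodesic of $\Sigma$ from $u$ to $u'$. Otherwise, the geodesic consists of radial segments meeting at the apex. In both cases the radius along it is at most $\max\{t,t'\}$.

Consider a geodesic triangle with vertices $z_i=(t_i,u_i)$, where $u_i$ is chosen arbitrarily if $t_i=0$. Choose geodesics $\sigma_{ij}$ from $u_i$ to $u_j$ such that the side $[z_iz_j]$ lies over $\sigma_{ij}$. Let $\tau$ be the tripod whose three endpoints have the same mutual distances as $u_1,u_2,u_3$.

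Each $\sigma_{ij}$ maps isometrically onto the corresponding path of $\tau$. Keeping radii fixed, this transfers the triangle to a geodesic triangle with the same side lengths in the $K$-cone over $\tau$. That cone is $\mathrm{CAT}(K)$.

Let $x=(t,u)\in[z_1z_2]$ and $y=(t',u')\in[z_1z_3]$, using the direction $u_1$ for the apex. Let $\tilde x,\tilde y$ be the transferred points, and let $d_\tau$ be the distance between the images of $u$ and $u'$ in $\tau$. It suffices to prove
$$\min\{\pi,d_\Sigma(u,u')\}\le\min\{\pi,d_\tau\}+12\pi/m,\tag{1}$$
because then
$$d(x,y)\le d(\tilde x,\tilde y)+12\eta_m\le d_{\mathbb M^2_K}(\bar x,\bar y)+12\eta_m.$$

Inequality (1) is immediate if $d_\tau\ge\pi$. It is also immediate if $u=u_1$, $u'=u_1$ or $(u,u')=(u_2,u_3)$, since then $d_\Sigma(u,u')=d_\tau$.

In the remaining cases, one of $\sigma_{12},\sigma_{13}$ has length less than $\pi$, say $\sigma_{13}$. If $\sigma_{12}$ has length at least $\pi$, then $u=u_2$, so its length is at most $d_\tau+|\sigma_{13}|<2\pi$. Hence the triangle in $\Sigma$ has perimeter less than $6\pi$. It is contained in a connected induced subgraph $G'$ with at most $6m+9\le g$ vertices, which is chordal.

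Now measure lengths in units of one edge. For any four vertices of a connected chordal graph, the two largest of the three sums of opposite distances differ by at most $2$ (Brinkmann, Koolen and Moulton, 2001). Every point is within $1/2$ of a vertex, so for arbitrary points of $G'$ they differ by at most $6$.

In terms of the Gromov products $(v|w)=\frac12\{d_{G'}(u_1,v)+d_{G'}(u_1,w)-d_{G'}(v,w)\}$, this says that $(v|w)\ge\min\{(v|z),(z|w)\}-3$. The $\sigma_{ij}$ are geodesics of $G'$. Put $b=d_\Sigma(u_1,u)$ and $b'=d_\Sigma(u_1,u')$. Two applications along $u,u_2,u_3,u'$ give
$$(u|u')\ge\min\{b,(u_2|u_3),b'\}-6.$$
Therefore
$$d_\Sigma(u,u')\le d_{G'}(u,u')\le b+b'-2\min\{b,(u_2|u_3),b'\}+12=d_\tau+12.$$
Restoring the edge length $\pi/m$ gives (1). ∎

### A.2 Proofs for Section 3.2

Write $\psi=\psi_\kappa$ and $\Lambda=\Lambda_\kappa$.

**Proof for Lemma 3.4.** Put $c=c(S)$ and $r=r(S)$. The first claim is trivial if $r=0$ or $z=c$, so assume otherwise. Every triangle $y,c,z$ with $y\in S$ has perimeter at most $2(r+R_S(z))<2D_\kappa$.

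Let $z_t$ be the point of $[cz]$ at distance $t$ from $c$. Since $R_S(z_t)\ge r$ and $S$ is finite, a single $y\in S$ satisfies $d(y,z_t)\ge r$ along a sequence $t\downarrow0$. Then $d(y,c)=r$. By comparison, $d(\bar y,\bar z_t)\ge d(\bar y,\bar c)$ along the same sequence, so the comparison angle at $\bar c$ is at least $\pi/2$.

After rescaling to $\kappa\in\{0,-1,1\}$, the law of cosines gives, respectively,
$$d^2(y,z)\ge r^2+d^2(c,z),\qquad \cosh d(y,z)\ge\cosh r\cosh d(c,z),\qquad 0<\cos d(y,z)\le\cos r\cos d(c,z).$$
Each of these yields the first claim. For the second, take $z\in S$ with $d(z,c)=r$. The first claim then gives $2\psi(r)\le\psi(a)$. ∎

**Proof for Proposition 3.5.** The target may be assumed complete [BH, II.3.11]. For $0\le i\le\ell+1$, let
$$e_i=\mathbb E\,\psi\big(r(f(A))\big),$$
where $A$ consists of the first $2^i$ entries of a uniform ordered $2s$-clique. Any other $2^i$ fixed positions give the same expectation. By Lemma 3.4, $0\le e_i\le\psi(a)/2$. Hence some $i\le\ell$ satisfies
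$$e_{i+1}-e_i\le\frac{\psi(a)}{2\ell+2}=:\xi.$$

Let $A_t$ be the set of the first $2^i$ entries of $B_t$. Put $c_t=c(f(A_t))$ and $c_t'=c(f(A_t\cup A_{t+1}))$. Lemma 3.4 gives
$$\psi(d(c_t,c_t'))\le\psi\big(r(f(A_t\cup A_{t+1}))\big)-\psi\big(r(f(A_t))\big).$$
By Lemma 3.2 i), the right-hand side has expectation $e_{i+1}-e_i$. Jensen's inequality then gives $\mathbb E\,d(c_t,c'_t)\le\psi^{-1}(\xi)$. The same bound holds for $\mathbb E\,d(c_{t+1},c_t')$.

Summing over $t=0,\dots,2m$ shows that some realization has
$$d(c_0,c_{2m+1})\le(4m+2)\psi^{-1}(\xi).$$
In that realization, take $x\in A_0$ and $y\in A_{2m+1}$. Their images are within $\Lambda(a)/2$ of $c_0$ and $c_{2m+1}$, respectively. Their graph distance is at least $m$ by Lemma 3.2 ii). ∎

**Proof for Proposition 3.6.** If $a=0$, take a constant map. Otherwise, put $r=\Lambda(a)/2<D_\kappa/2$, and suppose first that $S$ is finite.

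An isosceles triangle in $\mathbb M^2_\kappa$ with legs $r$ has base $a$ when its apex angle is $\pi/2$, and base $\Lambda(a)$ when that angle is $\pi$. Let $\alpha(x,y)\in[\pi/2,\pi]$ be the angle giving base $\delta(x,y)$.

The numbers $-\cos\alpha(x,y)$ lie in $[0,1]$, and a cube is the convex hull of its vertices. So there are graphs $(S,E_1),\dots,(S,E_J)$ and weights $w_j\ge0$ with sum $1$ such that
$$-\cos\alpha(x,y)=\sum_jw_j\,\mathbf 1\{xy\notin E_j\}\qquad(x\ne y).$$

Let $\Sigma_j$ be the flag complex of $(S,E_j)$, with the piecewise spherical metric whose edges all have length $\pi/2$, truncated at $\pi$. It is $\mathrm{CAT}(1)$ by Gromov's criterion [BH, II.5.18]. The open ball of radius $\pi/2$ about a vertex is its open star, and nonadjacent vertices have disjoint open stars. Thus distinct vertices are at distance $\pi/2$ if they are adjacent, and at distance $\pi$ otherwise.

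The spherical join $\Sigma=\Sigma_1*\dots*\Sigma_J$ is $\mathrm{CAT}(1)$ [BH, II.3.15]. Let $u_x\in\Sigma$ have component $x$ with coefficient $\sqrt{w_j}$ in the $j$-th factor. By the definition of the join metric,
$$\cos d_\Sigma(u_x,u_y)=\sum_jw_j\cos d_{\Sigma_j}(x,y)=\cos\alpha(x,y).$$
The map $f(x)=(r,u_x)$ into the $\kappa$-cone of radius $r$ over $\Sigma$ has the required distances.

For infinite $S$, carry out this construction for every finite subset $S'$. Choose an ultrafilter on the finite subsets that contains $\{S':x\in S'\}$ for each $x\in S$, and take the metric ultraproduct of the cones. It is $\mathrm{CAT}(\kappa)$ by [BH, II.3.10], whose argument applies to any index set. The induced map realizes every prescribed distance. ∎

**Proof for Theorem 3.7.** Clearly ii) implies i).

If iii) holds, put $\delta(x,y)=\max\{a,\rho_-(d(x,y))\}$. This number lies in $[a,\Lambda(a)]$, and also between $\rho_-(d(x,y))$ and $\rho_+(d(x,y))$. Proposition 3.6 gives ii).

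Suppose that i) holds, and form the cones $\mathcal M_{m,s}$ with curvature parameter $\min\{K,0\}$. For large $m$, one has $12\eta_m\le\min\{\epsilon,D\}$ and $a_m:=\rho_+(\eta_m)<D_\kappa/2$. By Proposition 3.3, each $\mathcal M_{m,2^\ell}$ then has an admissible map.

This map sends adjacent vertices to within $a_m$. It sends vertices at graph distance at least $m$ to points at least $\rho_-(D)$ apart. Letting $\ell\to\infty$ in Proposition 3.5 gives $\rho_-(D)\le\Lambda(a_m)$. Since $a_m\to a$ and $\Lambda$ is continuous, iii) follows. ∎

**Proof for Corollary 3.8.** The function $\omega\mapsto\omega+\Lambda(\omega)$ is an increasing bijection from $[0,D_\kappa/2)$ to $[0,3D_\kappa/2)$. Apply Theorem 3.7 with $\rho_\pm(t)=\max\{0,t\pm\omega\}$. Admissibility then means additive error at most $\omega$, and condition iii) becomes $\omega\ge\omega_\kappa(D)$. ∎

### A.3 Proofs for Section 3.3

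**Proof for Theorem 3.9.** Take $\mathcal M_{m,s}$ with $m=\lceil6\pi\lambda D/\epsilon\rceil$ and $s=n^2$. Since $\lambda D/\epsilon\ge1$,
$$12\eta_m\le\epsilon,\qquad 16m+8\le328\lambda D/\epsilon.$$
Let $\mathcal R$ be the supremum of the risk over finitely supported measures.

*The term of order $\epsilon$.* For a clique $Q$, let $\nu_Q$ be the uniform measure on its vertices. If $|Q|\ge s$, then $n$ independent draws from $\nu_Q$ are distinct with probability at least $1/2$. Conditioned on that event, they form a uniform ordered sample $W$ without replacement. Therefore
$$\mathbb E\,d\big(\hat T_n(W),T(\nu_Q)\big)\le2\mathcal R.\tag{2}$$

Let $Q_t$ be the vertex set of $(B_t,B_{t+1})$, and let $W_t$ be the first $n$ entries of $B_t$. By Lemma 3.2 i), conditionally on $Q_t$, the tuple $W_t$ is a uniform sample without replacement from $Q_t$. Conditionally on the vertex set of $B_t$, it is such a sample from that set.

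Two applications of (2) and the triangle inequality give
$$\mathbb E\,d\big(T(\nu_{B_t}),T(\nu_{Q_t})\big)\le4\mathcal R.$$
The same bound holds with $B_{t+1}$ in place of $B_t$ and the same $Q_t$. Summing over $t$,
$$\mathbb E\,d\big(T(\nu_{B_0}),T(\nu_{B_{2m+1}})\big)\le(16m+8)\mathcal R.$$

On the other hand, $F_{\nu_{B_t}}\le\eta_m^2$ at every vertex of $B_t$. So every Fréchet mean of $\nu_{B_t}$ is within $\eta_m$ of some vertex of $B_t$. Every vertex of $B_0$ is at distance $D$ from every vertex of $B_{2m+1}$. The left-hand side above is therefore at least
$$D-2\omega-2\eta_m\ge D-2\omega-\epsilon/6.$$
This proves the second bound in the maximum.

*The term of order $n^{-1/2}$.* Choose $y,y'$ at distance $D$, and put $\nu^\theta=\cos^2\theta\,\delta_y+\sin^2\theta\,\delta_{y'}$. Then $d(T(\nu^0),T(\nu^{\pi/2}))\ge D-2\omega$.

Divide $[0,\pi/2]$ into $\lceil2\sqrt n\rceil\le3\sqrt n$ equal steps, of length $\Delta\le\pi/(4\sqrt n)$. The sample laws $P,P'$ at the two ends of a step have Hellinger affinity $\cos^n\Delta$. By Le Cam's inequality (Tsybakov, 2009, Chapter 2),
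$$\int\min(dP,dP')\ge\tfrac12\cos^{2n}\Delta\ge\tfrac12(1-n\Delta^2)\ge\tfrac16.$$
Integrating the triangle inequality against $\min(dP,dP')$ shows that $T$ moves by at most $12\mathcal R$ in each step. Hence $D-2\omega\le36\sqrt n\,\mathcal R$. ∎

**Proof for Theorem 3.10.** By compactness and measurable selection, for each $t\in[0,1]$ there is a Borel map $(x,y)\mapsto[x,y]_t$ choosing a point at fraction $t$ along a geodesic from $x$ to $y$. The space is $\epsilon$-approximate $\mathrm{CAT}(0)$, so
$$d(z,[x,y]_t)\le\big\{(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y)\big\}^{1/2}+\epsilon.\tag{3}$$
Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

*Step 1: short blocks.* Put $S_1=Y_1$ and $S_k=[S_{k-1},Y_k]_{t_k}$, where $t_k=2/(k+1)$ is a step size familiar from stochastic optimization. Let $\mu$ be any Fréchet mean of $\nu$, and put $u_k=\|d(S_k,\mu)\|_2$.

By independence, $\mathbb E\,d^2(S_{k-1},Y_k)\ge F_\nu(\mu)$. Also, $F_\nu(\mu)\le D^2$. Thus (3) and Minkowski's inequality give
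$$u_k\le\{(1-t_k)u_{k-1}^2+t_k^2D^2\}^{1/2}+\epsilon.$$
The square root is increasing and $1$-Lipschitz in $u_{k-1}$. At $u_{k-1}=2D/\sqrt k$, it is at most $2D/\sqrt{k+1}$. Since $u_1\le D$, induction gives
$$u_k\le\frac{2D}{\sqrt{k+1}}+k\epsilon.\tag{4}$$
Set $N=\lfloor(D/\epsilon)^{2/3}\rfloor$. Then $u_k\le3D/\sqrt k$ for all $k\le N$.

*Step 2: merging.* Put $Z_0=S_N$ and $Z_{j+1}=[Z_j,Z_j']_{1/2}$, where $Z_j'$ is an independent copy of $Z_j$. Thus $Z_j$ uses $n_j=2^jN$ observations. Let $b_j=\|d(Z_j,Z_j')\|_2$, so that $b_0\le6D/\sqrt N$.

For $W$ independent of $(Z_j,Z'_j)$, inequality (3) gives
$$\|d(W,Z_{j+1})\|_2\le\big\{\|d(W,Z_j)\|_2^2-b_j^2/4\big\}^{1/2}+\epsilon.$$
If $W$ has the law of $Z_j$, the right-hand side equals $\frac{\sqrt3}2b_j+\epsilon$. Inserting this bound into the same inequality, now with $W$ distributed as $Z_{j+1}$, gives
$$b_{j+1}\le\big\{b_j^2/2+\sqrt3\,b_j\epsilon+\epsilon^2\big\}^{1/2}+\epsilon\le b_j/\sqrt2+2.3\,\epsilon.$$
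By induction, $b_j\le6D/\sqrt{n_j}+8\epsilon$.

Let $J\ge0$ be the largest index with $n_J\le(D/\epsilon)^2$. Then $b_j\le14D/\sqrt{n_j}$ for $j\le J$, and $D/\sqrt{n_J}\le\sqrt2\,\epsilon$.

*Step 3: the functional and its estimator.* Let $T(\nu)$ be a Fréchet mean of the law of $Z_J$. Then $\|d(Z_J,T(\nu))\|_2\le b_J$. Since $\|d(Z_i,Z_{i+1})\|_2=b_i/2$, every $j\le J$ satisfies
$$\|d(Z_j,T(\nu))\|_2\le\frac12\sum_{i=j}^{J-1}b_i+b_J\le\frac{38D}{\sqrt{n_j}}.\tag{5}$$
Taking $j=0$ and using $N\ge\frac12(D/\epsilon)^{2/3}$,
$$d(T(\nu),\mu)\le41D/\sqrt N\le58D^{2/3}\epsilon^{1/3}.$$

If $n<N$, take $\hat T_n=S_n$. Its $L^2$ error is at most $3D/\sqrt n+41D/\sqrt N\le44D/\sqrt n$.

If $n\ge N$, take $\hat T_n=Z_j$ for the largest $j\le J$ with $n_j\le n$. By (5), the error is at most $54D/\sqrt n$ when $j<J$, and at most $54\epsilon$ when $j=J$. ∎

**Proof for Corollary 3.11.** Put $h=n^{-1/(2\beta+p)}$, so that $nh^p=h^{-2\beta}\ge1$.

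*Upper bound.* The functional of Theorem 3.10 has bias at most $D/4$ when $\epsilon\le10^{-8}D$. Let $M$ be the number of predictors within $h$ of $x$, and put $k=\min\{M,\lfloor nh^p\rfloor\}$. Apply $\hat T_k$ to the responses of the first $k$ such predictors. If $k=0$, return any point of $\mathcal M$.

Given the design, the likelihood ratio of these responses with respect to $\nu_x^{\otimes k}$ has second moment at most $(1+L^2h^{2\beta})^k\le e^{L^2}$. By the Cauchy–Schwarz inequality, the conditional risk is at most
$$54e^{L^2/2}\big(D/\sqrt{\max\{k,1\}}+\epsilon\big).$$
The variable $M$ is binomial with mean at least $c_p\,nh^p$, and $\mathbb E[(M+1)^{-1}]\le1/\mathbb EM$. Hence $\mathbb E[\max\{k,1\}^{-1/2}]\le C_p\,h^\beta$, which proves the upper bound.

*Lower bound.* Models in which $Y$ is independent of $X$ belong to $\mathcal P$. In these models the predictors only randomize the estimator. Theorem 3.9 with $\omega=D/4$ therefore gives the lower bound $\epsilon/(1000\lambda)$.

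For the other term, take $\mathcal M=[0,D]$ and $\nu^w=(1-w)\delta_0+w\delta_D$. The bias condition gives $d(T(\nu^{1/8}),T(\nu^{7/8}))\ge D/4$. Divide $[1/8,7/8]$ into $\lceil3/(Lh^\beta)\rceil$ equal steps. Their length $\Delta$ satisfies $c_Lh^\beta\le\Delta\le Lh^\beta/4$, and some step $[w,w+\Delta]$ has
$$d\big(T(\nu^w),T(\nu^{w+\Delta})\big)\ge D\Delta/3.$$

Compare the two models whose conditional laws have the weights
$$w_0(x')=w,\qquad w_1(x')=w+\Delta\big(1-\|x'-x\|^\beta/h^\beta\big)_+.$$
For weights in $[1/8,7/8]$, one has $\chi^2(\nu^{w'}\|\nu^{w''})\le10(w'-w'')^2$. So both models lie in $\mathcal P$, and the Kullback–Leibler divergence between their sample laws is at most $10n\Delta^2(2h)^p\le2^pL^2$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives risk at least $c\,Dh^\beta$. ∎

**Proof for Corollary 3.12.** One may assume that $K\le0$, $\gamma\le D/2$ and $\epsilon\le\gamma$. Choose $n$ with
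$$\frac{2A}{\sqrt n}<\frac{\gamma\epsilon}{328\lambda D},$$
and take the space of Theorem 3.9 for this $n$. For finitely supported $\nu$, let $T(\nu)$ be the image under $\varphi$ of the Fréchet mean of $f_*\nu$.

Form $S_n$ in $\mathcal H$ from $f(Y_1),\dots,f(Y_n)$. The derivation of (4) applies with $\epsilon=0$ and with $\mathrm{diam}f(\mathcal M)$ in place of $D$. Hence $\varphi(S_n)$ estimates $T(\nu)$ with risk at most $2A/\sqrt n$.

If $T$ had bias at most $D/2-\gamma$ on finitely supported measures, Theorem 3.9 would give worst-case risk at least $\gamma\epsilon/(328\lambda D)$. This contradicts the choice of $n$. ∎
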